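# What one look costs: optimal regret for stochastic bandits and adversaries with limited adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit player can combine $O(\log n)$ stochastic pseudo-regret with $\tilde O(\sqrt n)$ expected regret against oblivious adversaries. The same protection against adaptive adversaries costs order $(\log n)^2$. We determine the cost when the adversary sees only part of the play. If it may look at the history once, the optimal stochastic pseudo-regret is $\Theta((\log n)^2/\log\log n)$. If in round $t$ it knows the first $t/2$ choices of the player, the optimum is $\Theta((\log n)^{3/2})$. If it sees the choices with a fixed delay $D$, logarithmic pseudo-regret is possible exactly when $D\ge n/(\log n)^{O(1)}$. These are special cases of matching upper and lower bounds for three families of adversaries. All upper bounds come from one algorithm.

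## 1 Introduction

In the multi-armed bandit problem a player selects an arm $I_t\in\{1,\dots,K\}$ in each round $t=1,\dots,n$. It collects the reward $x_{I_t}(t)\in[0,1]$ and learns nothing about the other rewards of that round. Its regret is
$$R(n)=\max_i\sum_{t=1}^n x_i(t)-\sum_{t=1}^n x_{I_t}(t).$$
The expected regret is $\mathbb E[R(n)]$. The pseudo-regret $\overline R(n)$ is obtained by taking the expectation before the maximum.

We want a player whose pseudo-regret is small when the rewards are i.i.d., and whose expected regret is of order $\sqrt n$, up to logarithms, when an adversary selects them. How well these goals can be combined depends on whether the adversary observes the player. We ask how much it has to observe for this to matter.

### 1.1 Previous results

Stochastic pseudo-regret of order $\log n$ cannot be avoided (Lai and Robbins, 1985). The SAO algorithm of Bubeck and Slivkins (2012) has stochastic pseudo-regret $O((\log n)^2)$ and expected regret $\tilde O(\sqrt n)$ against adaptive adversaries.

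Auer and Chiang (2016) proved that the exponent 2 cannot be lowered. They also gave the SAPO algorithm, with stochastic pseudo-regret $O(\log n)$ and adversarial pseudo-regret $\tilde O(\sqrt n)$. The latter bound controls the expected regret against oblivious adversaries.

Thus the two extreme cases are understood. The adversary in the lower bound of Auer and Chiang monitors every round of a long phase and reacts immediately. Their argument does not cover an adversary that observes the player rarely or late.

### 1.2 Summary of new results

We find the optimal stochastic pseudo-regret, subject to $\tilde O(\sqrt n)$ expected adversarial regret, for three kinds of restricted observation. The middle rows of the table are examples of our results.

| What the adversary sees | Optimal stochastic pseudo-regret |
|---|---|
| nothing (known) | $\log n$ |
| all choices, with delay $n/(\log n)^{O(1)}$ | $\log n$ |
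| in round $t$, the first $t/2$ choices | $(\log n)^{3/2}$ |
| the history, once | $(\log n)^2/\log\log n$ |
| the history, $r$ times | $(\log n)^2\big/\log\big(2+\frac{\log n}{\log(1+r)}\big)$ |
| all choices, immediately (known) | $(\log n)^2$ |

In the lower bound for one look, the adversary uses a single bit about the history, obtained at a time fixed in advance. So no player with logarithmic stochastic pseudo-regret is safe against even this adversary. On the other hand, $n^{o(1)}$ looks are strictly cheaper to defend against than full adaptivity.

Both directions rest on negative regret, whose role was identified by Auer and Chiang. For the lower bounds, the adversary first makes a bad arm exactly as good as the best arm for a long time. This shrinks the arm's deficit relative to the elapsed time, and it offers no negative regret to a player who notices. For the upper bounds, we use a test whose detection rate is proportional to the speed at which a bad arm catches up. An adversary that must fix its rewards for some time ahead then concedes enough negative regret to pay for the runs in which it goes undetected.

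## 2 Definitions and statement of results

The player knows $K\ge2$ and $n$. Logarithms are natural, and $L=\log n$ throughout.

### 2.1 Stochastic bandit problems

All rewards are independent, and those of arm $i$ have a fixed distribution on $[0,1]$ with mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. If $T_i(n)$ is the number of plays of arm $i$, then
$$\overline R_{\rm sto}(n)=\sum_i\Delta_i\,\mathbb E[T_i(n)].$$

### 2.2 Adversaries with limited adaptivity

A deterministic adversary specifies the reward vector $x(t)$ as a function of $I_1,\dots,I_{t-1}$. We consider three classes.

- **Look$(r)$.** The rounds are divided into at most $r+1$ consecutive batches. At the start of a batch the adversary sees all earlier choices. It then fixes the length of the batch and all rewards in it.
- **Delay$(r)$.** The vector $x(t)$ depends only on the $I_s$ with $s\le t-D$, where $D=\lceil n/r\rceil$.
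- **Lag$(\lambda)$.** The vector $x(t)$ depends only on the $I_s$ with $s\le t/\lambda$.

A randomized adversary belongs to a class if it is a mixture of deterministic members. Each class contains the oblivious adversaries. We assume that $r$ is an integer and that
$$1\le r\le n^{1/10},\qquad \gamma:=\log\lambda\ge(\log L)^2/L .$$

We will use a known algorithm that competes with sequences of arms. The following is the case of two switches.

**Theorem 1** (Neu, 2015, Theorem 3). *Run Exp3-SIX for $T$ rounds, with parameters depending only on $K$ and $T$, against any adaptive adversary. For every $\delta>0$, with probability at least $1-\delta$, its regret against the best sequence of arms with at most two switches is at most*
$$2\sqrt{6KT\log(eKT/2)}+\Big(\sqrt{2KT/(3\log K)}+1\Big)\log(2/\delta).$$

By integrating the tail, the expectation of this regret is $O(\sqrt{KnL})$ for $K,T\le n$.

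### 2.3 Results

Define
$$\beta_r=\frac{L}{\log\big(2+L/\log(1+r)\big)},\qquad
\Phi=\begin{cases}L\,\beta_r&\text{for Look}(r),\\ L+\beta_r\log r&\text{for Delay}(r),\\ L\big(1+\sqrt{L/\gamma}\big)&\text{for Lag}(\lambda).\end{cases}$$
For large $n$ we have $L\le\Phi\le L^2$. We begin with the lower bound.

**Theorem 2.** *For every $\alpha<1$ there is $c_\alpha>0$ with the following property. Fix a Bernoulli bandit problem with means in $[1/4,1/2]$, and let $n$ be large enough. Consider any of the classes above, and a player with $\mathbb E[R(n)]\le n^\alpha$ against all adversaries in that class. Then in the Bernoulli problem every arm with $\Delta_i>0$ satisfies*
$$\mathbb E[T_i(n)]\ge c_\alpha\,\Phi/\Delta_i^2 .$$

The bound is matched by the algorithm SALA (Stochastic and Adversarial with Limited Adaptivity) of Section 3.

**Theorem 3.** *There is an absolute constant $C$ such that, for $n\ge n_0(K)$ and each of the classes above, SALA tuned to that class has the following guarantees.*

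- *In every stochastic problem with a unique best arm and all positive gaps at least $1/L$,*
$$\overline R_{\rm sto}(n)\le C\sum_{i:\Delta_i>0}\frac{\Phi+L\log(1/\Delta_i)}{\Delta_i}.$$
- *Against every adversary in the class,*
$$\mathbb E[R(n)]\le C\sqrt{Kn\log n}.$$

In both theorems the threshold for $n$ does not depend on $r$ or $\lambda$. Hence, for a fixed problem covered by both, the optimal pseudo-regret is $\Theta(\Phi)$. Whenever $\Phi/L\to\infty$, the bounds also match in their dependence on the gaps.

**Remark 4.** The table in Section 1.2 follows by substitution. We note three further consequences.

1. For Delay$(r)$ we have $\Phi=O(L)$ if and only if $r\le L^{O(1)}$.
2. For Lag$(\lambda)$ with $\gamma=L^{3-2\kappa}$ and $1\le\kappa<2$ we have $\Phi=\Theta(L^\kappa)$. So every exponent between 1 and 2 occurs.
3. For $r>n^{1/10}$ the lower bound $\Omega(L^2)$ follows by inclusion of the classes. SAO attains it with expected regret $\tilde O(\sqrt n)$.

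### 2.4 Comparison with related work

The closest work is that of Auer and Chiang (2016). From their lower bound we take the search for a period with little exploration, and the withdrawal of a raised reward once it has been noticed. From their upper bound we take the principle of paying for missed changes with negative regret. The plan of testing and then switching to an adversarial algorithm is due to Bubeck and Slivkins (2012). The period of equal means in the lower bound, and the analysis of Sections 4 and 5, are what yield the intermediate rates.

Later algorithms reach logarithmic stochastic regret without explicit tests (Wei and Luo, 2018; Zimmert and Seldin, 2021). Their adversarial bounds concern the pseudo-regret. By Theorem 2, one look suffices to push their expected regret above $n^\alpha$, for every $\alpha<1$. Lee et al. (2021) treat high-probability guarantees in linear bandits, where the stochastic rate is again $(\log n)^2$. We know of no earlier player with $o((\log n)^2)$ stochastic pseudo-regret and a guarantee on the expected regret against Look$(1)$.

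Marinov and Zimmert (2021) and Qian and Wei (2026) study simultaneous bounds on static and dynamic regret. The latter paper separates oblivious from fully adaptive adversaries, also by means of negative regret. The bounded-memory adversaries of Arora et al. (2012) see the most recent choices and are studied under policy regret. In batched bandits (Perchet et al., 2016) it is the player whose observations are restricted.

Short sequential tests separated by pauses were used for change detection by Assaf and Ritov (1989). Our tests are of this type, with random starting times.

### 2.5 Proof sketch of the lower bound (Theorem 2)

The complete proof is in Appendix B. Consider a bad arm with constant gap that is played about $b$ times whenever time doubles. Between rounds $u$ and $v$ the adversary gives this arm the mean $\mu^*$. The player overlooks this with probability $(v/u)^{-O(b)}$, and gains nothing by noticing it. In round $v$ the arm trails the best arm by only $O(u)$.

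Now the adversary takes its look. If the player has noticed, the adversary leaves the means equal. Otherwise it raises the mean above $\mu^*$ for about $v/b$ rounds. With constant probability the player misses these rounds. If $u$ is a small multiple of $v/b$, the resulting regret outweighs the player's possible gain of $O(u)$. The expected regret is therefore about $v\,b^{-O(b)}$, which forces $b\log b=\Omega(L)$.

An adversary in Lag$(2)$ must decide on the basis of the history up to $v/2$. Its attack then succeeds only with probability $e^{-O(b)}$, so it needs $v/u=e^{O(b)}$. The expected regret is about $ve^{-O(b^2)}$, which forces $b=\Omega(\sqrt L)$.

## 3 The SALA algorithm

The algorithm takes a non-decreasing function $\beta(t)\in[1,L]$ as input. It uses
$$t_0=\lceil\sqrt n\rceil,\qquad h=\lceil150K^2L^3\rceil,\qquad \mathrm{width}(k)=\sqrt{2L/k}.$$
From the gap estimates $d_i$ of Stage 1 it computes
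$$B_i(t)=100\big(\beta(t)+\log(1/d_i)\big),\qquad p_i(t)=\frac{3(K-1)B_i(t)}{d_i\,t}.$$

> **Stage 1.** Initially all arms are active. For $k=1,\dots,\lfloor200L^3\rfloor$, as long as at least two arms are active:
>
> - Play each active arm once and update its sample mean $\hat\mu_i$.
> - Evict each active arm $i$ with $\max_{j\text{ active}}\hat\mu_j-\hat\mu_i\ge4\,\mathrm{width}(k)$, and set $d_i=\mathrm{width}(k)$.
>
> If several arms remain, go to Stage 3. Otherwise call the remaining arm $a$ the *leader*, and play it through round $t_0-1$.
>
> **Stage 2.** For $t=t_0,\dots,n$:
>
> 1. Draw $J_t$ uniformly from the arms other than $a$, and draw a uniform sign $\xi_t\in\{-1,1\}$. Let $i=J_t$.
> 2. If arm $i$ has no open *trial*, open one with probability $p_i(t)$ and give it score 0.
> 3. If arm $i$ still has no open trial, play $a$. Otherwise play $i$ if $\xi_t=1$ and $a$ if $\xi_t=-1$, add $2\xi_tx_{I_t}(t)+d_i$ to the score, and close the trial if the score is at most 0.
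> 4. If a trial opened in round $t-h+1$ is still open, go to Stage 3.
>
> **Stage 3.** Run Exp3-SIX, as in Theorem 1, for the remaining rounds.

Stage 1 is successive elimination (Even-Dar et al., 2006). For any rewards it gives $1/(10L)\le d_i\le1/4$. For large $n$ the elimination ends before round $t_0$, and all $p_i(t)$ are less than 1.

### 3.1 Trials for detecting arms that catch up

For $i\ne a$ let
$$z_i(t)=\mathbb I[J_t=i]\,\Big(2x_i(t)\,\mathbb I[\xi_t=1]-2x_a(t)\,\mathbb I[\xi_t=-1]+d_i\Big)\in[-2,3].$$
While a trial of arm $i$ is open, its score changes by $z_i(t)$ in round $t$, regardless of the other trials. For a given reward vector, the mean of $z_i(t)$ over $(J_t,\xi_t)$ is
$$\frac{x_i(t)-x_a(t)+d_i}{K-1}.\tag{1}$$
In a stochastic problem the score drifts down, and a trial costs constant regret. If arm $i$ keeps pace with the leader, the score drifts up.

### 3.2 Choice of the exploration rate

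We tune the algorithm as follows.

- For Look$(r)$, let $\beta(t)=\beta_r$.
- For Delay$(r)$, let $\beta(t)=1$ if $t<D/L$, and $\beta(t)=\beta_r$ otherwise.
- For Lag$(\lambda)$, let $\beta(t)=1+\sqrt{L/\gamma}$.

In each case
$$\sum_{t=t_0}^n\beta(t)/t=O(\Phi).\tag{2}$$
Only Delay$(r)$ needs an argument. There the sum is $O(L+\beta_r\log(rL))$. The term $\beta_r\log L$ is at most $\beta_r\log r$ if $r\ge L$, and it is $O(L)$ otherwise.

## 4 Preliminaries for the analysis of SALA

From now on $n$ is large enough in terms of $K$. In this section and the next we fix an adversary from the class, which we may take to be deterministic. Stage 1 is then deterministic. If it finds no leader, Theorem 1 already gives the adversarial bound. So assume that it finds one.

**Commitment.** Before round $s$, the choices $I_1,\dots,I_{s-1}$ determine all rewards up to a round $c_s\ge s$. For Look$(r)$, $c_s$ is the end of the current batch. For the other two classes we take
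$$c_s=\min\{n,s+D-1\}\qquad\text{and}\qquad c_s=\min\{n,\lceil\lambda s\rceil-1\},$$
respectively. The sequence $c_s$ is non-decreasing. We call an interval of rounds $[s,s')$ *committed* if $s'\le c_s+1$. Subintervals of committed intervals are committed.

**Decisive rounds.** Draw all pairs $(J_t,\xi_t)$ in advance. Call a round $s\ge t_0$ *decisive* if $[s,s+h)$ is committed and
$$\sum_{t=s}^{s'}z_{J_s}(t)>0\qquad\text{for all }s'\in[s,s+h).$$
This property is determined by the pairs $(J_t,\xi_t)$ and the choices before round $s$. A trial opened in a decisive round survives for $h$ rounds, and the adversary can no longer prevent this.

Take two further independent sequences $U_s$ and $U'_s$ of uniform variables on $[0,1]$. Implement the coin in Step 2 as the event $U'_s\le p_{J_s}(s)$ in decisive rounds, and as $U_s\le p_{J_s}(s)$ in other rounds. Given the pairs $(J_t,\xi_t)$, the variables actually used are independent and uniform. So the law of the algorithm is unchanged. We call this the *real run*.

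**The shadow run.** The shadow run uses the same adversary and the same random variables. It differs in two ways: it opens no trial in a decisive round, and it stays in Stage 2 until round $n$. It does not depend on $U'$.

Let $\theta$ be the first round in which the condition of Step 4 holds in the shadow run, with $\theta=n$ if there is none. Let $\sigma$ be the first decisive round $s\le\theta$ of the shadow run with $U'_s\le p_{J_s}(s)$, with $\sigma=\theta$ if there is none.

Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation over $U'$ alone. Under $\mathbb P'$ the shadow run is fixed, and for $t_0\le t\le\theta$,
$$\pi(t):=\mathbb P'\{\sigma\ge t\}=\prod_{s<t,\ s\text{ decisive}}\big(1-p_{J_s}(s)\big).\tag{3}$$

**Lemma 5.** *The two runs have the same rewards up to round $c_\sigma$. The last round $\tau$ of Stage 2 in the real run satisfies $\sigma\le\tau<\sigma+h$.*

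**Proof.** By induction the runs agree before round $\sigma$. This gives the first claim and $\tau\ge\sigma$.

Suppose that $\sigma$ is decisive and its coin succeeds. Then in the real run arm $J_\sigma$ either starts a trial or already has one with a positive score. By decisiveness this trial cannot be closed during $[\sigma,\sigma+h)$. Hence Step 4 ends Stage 2 by round $\sigma+h-1$. In the remaining case the runs also agree in round $\sigma=\theta$, and $\tau=\theta$. ∎

In the rest of the adversarial analysis, $c_s$ and the following quantities refer to the shadow run:
$$S_i(t)=\sum_{s<t}\big(x_i(s)-x_a(s)\big),\qquad M(t)=\max_{s\le t}\ \max_{1\le i\le K}S_i(s).$$
Note that $M\ge0$, and that $S_i$ and $M$ change by at most 1 per round.

**Lemma 6.** *With probability at least $1-1/n$, the shadow run satisfies, for all $i\ne a$ and all $t_0\le u<v\le\theta$,*
$$\log\frac{\pi(u)}{\pi(v)}\ \ge\ B_i(u)\left(\frac{v-u}{v}+\frac{S_i(v)-S_i(u)}{d_i\,v}-n^{-1/5}\right).\tag{4}$$

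The proof, given in Appendix C, counts decisive rounds by a ballot argument.

## 5 Analysis of SALA for adversarial bandits

The negative regret secured by a detection in round $s$ is measured by
$$\Gamma(s)=\max\big\{S_i(w)-S_i(u):\ 1\le i\le K,\ \ s\le u\le w\le c_s+1,\ \ M(w)=M(s)\big\}\ \ge0.$$

**Lemma 7.** $\ \mathbb E[R(n)]\le\mathbb E[M(\sigma)-\Gamma(\sigma)]+O(\sqrt{KnL})$.

**Proof.** Let $(i,u,w)$ attain $\Gamma(\sigma)$, and let $j$ be the best arm of the real run. Consider the sequence that plays $a$ before round $u$, plays $i$ on $[u,w)$, and plays $j$ from round $w$ on. By Lemma 5, its total reward in the real run falls short of that of arm $j$ by
$$S_j(w)-\big(S_i(w)-S_i(u)\big)\le M(\sigma)-\Gamma(\sigma).$$

It remains to compare the player with this sequence. The player loses at most $t_0$ in Stage 1 and at most $h$ during $[\sigma,\tau]$. By Theorem 1 it loses $O(\sqrt{KnL})$ in expectation in Stage 3.

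During $[t_0,\sigma)$ the sequence plays $a$, so the player loses at most $h$ per trial. The expected number of trials is at most $\sum_{i,t}p_i(t)/(K-1)=O(KL^3)$. This part therefore contributes $O(K^3L^6)$, which is $O(\sqrt n)$ for large $n$. ∎

### 5.1 Paying for records with negative regret

Fix a shadow run that satisfies (4). Call $t$ a *record time* if $M(t)>M(t-1)$. Let $v_0=t_0$, and let $v_{k+1}$ be the first record time in $[2v_k,\theta]$, as long as there is one. Put
$$\ell_k=v_k\,\pi(v_k),\qquad \Gamma_k=\mathbb E'\big[\Gamma(\sigma)\,\mathbb I[v_k\le\sigma<v_{k+1}]\big].$$
Every record time in $(t_0,\theta]$ lies in some interval $[v_k,2v_k)$. Hence
$$\mathbb E'[M(\sigma)]=M(t_0)+\sum_{t_0<t\le\theta}\pi(t)\big(M(t)-M(t-1)\big)\le t_0+\sum_{k\ge0}\ell_k.\tag{5}$$

The next lemma is the main step. An arm that sets a record has either kept pace with the leader for a long time, which makes $\pi$ small, or it has gained ground recently, which gives negative regret.

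**Lemma 8.** *Whenever $v_{k+1}$ exists, $\ \ell_{k+1}\le\ell_k/2+1+\Gamma_k/2$.*

**Proof.** Let $v=v_{k+1}$, and choose an arm $i$ with $S_i(v)=M(v)$. Then $i\ne a$, because $M(v)>0$. Write
$$d=d_i,\qquad g(s)=S_i(v)-S_i(s),\qquad u_p=\lceil v2^{-p}\rceil .$$
We have $g(s)\ge0$ for all $s\le v$.

Put $B=B_i(v)$, with one exception: for Delay$(r)$ with $v\le D$, put $B=100(1+\log(1/d))$. Let $q^*=\lceil5L/B\rceil$. We claim that $B_i(t)\ge B$ for all $t\ge v2^{-q^*}$. This needs checking only for Delay$(r)$ with $v>D$. There $B\ge100\beta_r$ gives $2^{q^*}\le2(2+L/\log2)^{1/20}\le L$, so $t\ge D/L$. Thus we may use $B$ in place of $B_i(u)$ in every application of (4) below, since the bracket will be positive.

Let $q\ge1$ be the smallest integer that satisfies at least one of
$$\text{(a) } v2^{-q}<2v_k,\qquad \text{(b) } qB\ge5L,\qquad \text{(c) }\max_{u_q\le s\le v}g(s)\ge dv2^{-q}/4 .$$
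Then $q\le q^*$ and $u_q\ge v_k$.

For $1\le p\le q$, minimality of $q$ and $g(v)=0$ give $g(u_{p-1})\le du_{p-1}/4$. Therefore $S_i(u_{p-1})-S_i(u_p)\ge-du_{p-1}/4$. On $[u_p,u_{p-1})$ the bracket in (4) is thus at least $1/2-1/t_0-1/4-n^{-1/5}\ge1/5$. It follows that
$$\pi(u_p)\ge e^{pB/5}\,\pi(v)\qquad\text{for }0\le p\le q.\tag{6}$$

*Case 1: (a) holds.* Since $B\ge100$, inequality (6) gives $\ell_{k+1}\le2^{q+1}e^{-20q}\ell_k\le\ell_k/2$.

*Case 2: (b) holds.* Then (6) gives $\ell_{k+1}\le ne^{-L}=1$.

*Case 3: only (c) holds.* Now $u_q\ge2v_k$, so $M$ is constant on $[u_q,v-1]$. Also $q<5L/B\le L/20$, so $2^{-q}\ge n^{-1/25}$.

Let $m$ be the least number of committed intervals that partition $[u_q,v)$. For Look$(r)$ and Delay$(r)$ we have $m\le r+1$. For Lag$(\lambda)$ we have $m\le1+q/\gamma\le L^2$. Put $G=dv2^{-q}/4$. Then, uniformly,
$$\frac{2^{-q}}{m}\ge\frac{n^{-0.14}}2\gg n^{-1/5}\qquad\text{and}\qquad\frac Gm\to\infty.\tag{7}$$

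By (c) there is $u\in[u_q,v]$ with $g(u)\ge G$. Let $w$ be the first time after $u$ with $g(w)\le G/2$. Then
$$w<v,\qquad g(w)>G/2-1,\qquad S_i(w)-S_i(u)\ge G/2 .$$
We bound $\Gamma_k$ from below in two ways.

First we use the rise of $S_i$ before $w$. On some committed interval $[s,s')\subseteq[u,w)$ it rises by at least $G/(2m)$. Let $s''$ be the first time after $s$ with $S_i(s'')-S_i(s)\ge G/(4m)$. If $\sigma\in[s,s'')$, then
$$\Gamma(\sigma)\ge S_i(s')-S_i(s'')\ge\frac G{4m}-1\ge\frac G{5m}.$$
By (4) and (7), the probability of this event is
$$\pi(s)-\pi(s'')\ \ge\ \pi(s'')\log\frac{\pi(s)}{\pi(s'')}\ \ge\ \pi(w)\,B\Big(\frac{2^{-q}}{16m}-n^{-1/5}\Big)\ \ge\ \pi(w)\frac{2^{-q}}m .$$
Hence $\Gamma_k\ge dv\,\pi(w)/(20m^24^q)$.

Next we use the rise after $w$. Let $s_0\ge u_q$ be the smallest time for which $[s_0,v)$ is committed. Suppose that $\pi(s_0)>2\pi(w)$. Then $s_0<w$, and the event $\sigma\in[s_0,w)$ has probability at least $\pi(s_0)/2$. On this event
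$$\Gamma(\sigma)\ge S_i(v-1)-S_i(w)\ge G/2-2\ge G/3.$$
Hence $\Gamma_k\ge dv\,\pi(s_0)/(24\cdot2^q)$.

Whether or not $\pi(s_0)>2\pi(w)$, we have shown that
$$\Gamma_k\ge\frac{dv}{40m^24^q}\max\{\pi(w),\pi(s_0)\}.$$
The exploration rates of Section 3.2 are chosen so that
$$\log\frac{\max\{\pi(w),\pi(s_0)\}}{\pi(v)}\ \ge\ \log\frac{80m^24^q}{d},\tag{8}$$
which we verify in Appendix D. Therefore $\Gamma_k\ge2v\pi(v)=2\ell_{k+1}$. ∎

There are at most $\log_2n$ indices $k$, and $\ell_0=t_0$. Summing Lemma 8 gives
$$\sum_k\ell_k\le2t_0+2\log_2n+\mathbb E'[\Gamma(\sigma)].$$
With (5) this yields $\mathbb E'[M(\sigma)-\Gamma(\sigma)]\le3t_0+2\log_2n$. Shadow runs that violate (4) contribute at most $n\cdot(1/n)$ to $\mathbb E[M(\sigma)-\Gamma(\sigma)]$. Lemma 7 now gives the adversarial bound of Theorem 3.

## 6 The stochastic analysis

Consider a stochastic problem as in Theorem 3.

**Stage 1.** By Hoeffding's inequality, a mean of $k$ samples deviates by more than $\mathrm{width}(k)$ with probability at most $2n^{-4}$. So with probability at least $1-1/n$ no such deviation occurs in Stage 1. We condition on an outcome of Stage 1 of this kind.

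An arm evicted in pass $k$ has $\Delta_i\ge2\,\mathrm{width}(k)$, so the best arm is never evicted. An arm that survives pass $k$ has $\Delta_i<6\,\mathrm{width}(k)$. Since the positive gaps are at least $1/L$, all suboptimal arms are evicted, and the leader is the best arm. No arm is evicted in the first pass, and $\mathrm{width}(k-1)\le\sqrt2\,\mathrm{width}(k)$ for $k\ge2$. Hence
$$\Delta_i/9\le d_i\le\Delta_i/2 .$$
Arm $i$ is played $2L/d_i^2\le162L/\Delta_i^2$ times in Stage 1.

**Stage 2.** In the rounds with $J_t=i$, the score of a trial of arm $i$ makes i.i.d. steps. They have mean $d_i-\Delta_i\le-\Delta_i/2$ and are at least $-2$. The score never falls below $-2$, so by optional stopping a trial makes at most $4/\Delta_i$ steps in expectation.

The expected number of trials of arm $i$ is at most $\sum_t3B_i(t)/(d_it)$. By (2), the expected number of plays of arm $i$ in Stage 2 is therefore
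$$O\Big(\frac{\Phi+L\log(1/\Delta_i)}{\Delta_i^2}\Big).$$

**Stage 3.** This stage is reached only if $\sum_{t=s}^{s+h-1}z_i(t)>0$ for some $i$ and $s$. For fixed $i$ the $z_i(t)$ are i.i.d. with mean at most $-1/(2KL)$. By Hoeffding's inequality each such event has probability at most $\exp(-h/(50K^2L^2))\le n^{-3}$. So Stage 3 is reached with probability at most $1/n$.

The two failure events add at most 2 to the pseudo-regret. This completes the proof of Theorem 3. ∎

## Appendix A. Concentration and information inequalities

We use three standard facts.

1. (Hoeffding–Azuma.) Suppose each of $N$ martingale differences lies, given the past, in an interval of length $c$. Then their sum is at least $y>0$ with probability at most $\exp(-2y^2/(Nc^2))$.
2. The Bernoulli relative entropy satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.
3. By data processing, $\mathrm{KL}(P,Q)\ge P(E)\log(1/Q(E))-\log2$ for every event $E$. So $P(E)\ge1/2$ implies $Q(E)\ge\frac14e^{-2\mathrm{KL}(P,Q)}$.

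## Appendix B. Proof of the lower bound (Theorem 2)

We may assume $\alpha\ge1/2$. Put $\epsilon=(1-\alpha)/10$. Implied constants in this appendix depend only on $\alpha$.

Fix a best arm $a$ and an arm $i$ with $\Delta=\Delta_i>0$. Let $\mathcal H_t$ denote the choices and observed rewards up to time $t$. For real $s\le t$, let $N(s,t)$ be the number of plays of arm $i$ in $(s,t]$. Define
$$f(s,t)=\Delta^2\,\mathbb E_{\rm sto}[N(s,t)],\qquad F=f(0,n).$$
We must show $F=\Omega(\Phi)$, and so we may assume $F\le L^2$.

### B.1 The adversary

Take times $0\le u\le s\le v<w\le n$. Put $\ell=w-v$ and $k=8\,\mathbb E_{\rm sto}[N(s,w)]\le8L^2/\Delta^2$. Define the event
$$\mathcal A=\Big\{N(u,s)\le4\,\mathbb E_{\rm sto}[N(u,s)]\ \text{ and }\ \mathbb E_{\rm sto}[N(s,w)\mid\mathcal H_s]\le k/2\Big\}.$$
It is determined by $\mathcal H_s$. By Markov's inequality $\mathbb P_{\rm sto}\{\mathcal A\}\ge1/2$, and on $\mathcal A$ we have $\mathbb P_{\rm sto}\{N(s,w)\le k\mid\mathcal H_s\}\ge1/2$.

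The adversary generates Bernoulli rewards from uniform variables drawn in advance. It changes only the mean of arm $i$. This mean is $\mu_i$ up to time $u$. Afterwards it is $\mu^*$, except in *raised* rounds, where it is $\mu^*+\Delta$.

If $\mathcal A$ fails, no round is raised. If $\mathcal A$ holds, the rounds in $(v,w]$ are raised, but the adversary may stop raising once it has seen that $N(s,t)>k$. Let $\rho$ bound the number of raised rounds $t$ with $N(s,t)>k$. For an adversary that never stops early we put $\rho=\infty$.

**Lemma 9.** *Suppose that this adversary belongs to the class, that $\ell\ge n^{1-2\epsilon}$ and $u\le\ell/4$, and that*
$$\min\{u,\ k+\rho\}\le\frac{\ell}{16}\,e^{-400f(s,w)}.\tag{9}$$
*Then $f(u,w)\ge\epsilon L/100$.*

**Proof.** All means lie in $[1/4,3/4]$. So a play of arm $i$ after time $u$ contributes at most $22\Delta^2$ to the relative entropy between the stochastic and the adversarial law of the history. Other plays contribute nothing.

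Consider an event, determined by the history up to some time, on which at most $k'$ such plays occur by that time. Its adversarial probability is unchanged if the mean returns to $\mu_i$ after the first $\lfloor k'\rfloor$ of them. With this modification the relative entropy is at most $22\Delta^2k'$, by the chain rule. So if the event has stochastic probability at least $1/2$, it has adversarial probability at least $\frac14e^{-44\Delta^2k'}$. The same holds conditionally on $\mathcal H_s$, counting only plays after $s$. Therefore
$$\mathbb P_{\rm adv}\{\mathcal A\}\ge\tfrac14e^{-400f(u,s)},$$
and on $\mathcal A$,
$$\mathbb P_{\rm adv}\{N(s,w)\le k\mid\mathcal H_s\}\ge q:=\tfrac14e^{-400f(s,w)}.$$

Let $A$ be the number of raised rounds, and let $N_+\le A$ be the number of those in which arm $i$ is played. Let $X_j$ be the total reward of arm $j$. The expected regret against arm $a$ is at least $-\Delta\,\mathbb E_{\rm adv}[N_+]$. Moreover, $X_i-X_a-\Delta(A-\lfloor u\rfloor)$ is a sum of martingale differences with second moment at most $n$. Since $\max_jX_j\ge X_a+(X_i-X_a)^+$, we obtain
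$$\mathbb E_{\rm adv}[R(n)]\ge\Delta\,\mathbb E_{\rm adv}[Y]-\sqrt n,\qquad\text{where } Y=(A-u)^+-N_+ .$$

If $\mathcal A$ fails, then $Y=0$. We always have $Y\ge-\min\{u,k+\rho\}$, which is at least $-q\ell/4$ by (9). If $\mathcal A$ holds and $N(s,w)\le k$, then $Y\ge\ell-1-u-k\ge\ell/2$. Hence $\mathbb E_{\rm adv}[Y\mid\mathcal H_s]\ge q\ell/4$ on $\mathcal A$, and
$$n^\alpha\ge\mathbb E_{\rm adv}[R(n)]\ge\frac{\Delta\ell}{64}\,e^{-400f(u,w)}-\sqrt n .$$
For large $n$ this gives $e^{400f(u,w)}\ge\Delta n^{8\epsilon}/128\ge n^{4\epsilon}$. ∎

The choice $u=s=v=0$, $w=n$, $\rho=\infty$ gives an oblivious adversary. For every class we thus have
$$F\ge\epsilon L/100.\tag{10}$$

### B.2 Choosing the times

We choose $v$ from $[ne^{-2\Lambda},ne^{-\Lambda}]$, where
$$\Lambda=\epsilon L/2\ \text{ for Look and Lag},\qquad \Lambda=(\epsilon/2)\log r\ \text{ for Delay}.$$
For Delay we will need this only when $r\ge L^8$. In all cases $v\ge n^{1-\epsilon}$. Put $b=F/\Lambda$, so that $b\ge1/50$ by (10).

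The times $u,s,w$ will be fixed multiples of $v$. If $\log v$ is uniform on its range, a given round lies in $(u,w]$ with probability at most $\log(w/u)/\Lambda$. The same holds with $s$ in place of $u$. By Markov's inequality, some $v$ satisfies both
$$f(u,w)\le3b\log(w/u)\qquad\text{and}\qquad f(s,w)\le3b\log(w/s).\tag{11}$$
Whenever Lemma 9 applies for this $v$, we obtain
$$b\log(w/u)\ge\epsilon L/300.\tag{12}$$

**Lag$(\lambda)$.** If $\gamma>\epsilon L/2$, then $\Phi=O(L)$ and (10) suffices. Otherwise take
$$s=v/\lambda,\qquad w=\lambda v\le n,\qquad u=\frac{s}{16L}\,e^{-2400b\gamma},\qquad\rho=\infty .$$
The adversary uses $\mathcal H_s$ only in rounds after $v$, so it belongs to the class. We have $\ell\ge\gamma v\ge v/L$, and $f(s,w)\le6b\gamma$ by (11). So Lemma 9 applies, and (12) reads
$$b\big(2\gamma+2400b\gamma+\log(16L)\big)\ge\epsilon L/300 .$$
Since $b\ge1/50$, either $b^2\gamma=\Omega(L)$ or $b=\Omega(L/\log L)$. As $L/\log L\ge\sqrt{L/\gamma}$, both cases give $b=\Omega(\sqrt{L/\gamma})$. Hence $F=b\Lambda=\Omega(\Phi)$.

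For the other two classes it suffices, in view of (10), to prove $b=\Omega(\beta_r)$. Since $\beta_r\le L$, we may assume $b\le L$.

**Look$(r)$ and Delay$(r)$ with $r<L^8$.** Here $\beta_r=O(L/\log L)$. For Delay$(r)$ this gives $\Phi=O(L)$, and (10) suffices. For Look$(r)$ take
$$s=v,\qquad \ell=\frac v{2400b},\qquad u=\frac\ell{32},\qquad\rho=\infty .$$
The adversary looks once, at time $v$, and only needs to learn whether $\mathcal A$ holds. By (11), $400f(s,w)\le1/2$, so Lemma 9 applies. Since $\log(w/u)=O(\log L)$, inequality (12) gives $b=\Omega(L/\log L)$.

**Look$(r)$ and Delay$(r)$ with $r\ge L^8$.** Take
$$\eta=\min\Big\{1,\frac{\log r}{20000\,b}\Big\},\qquad\ell=\eta v,\qquad u=\frac\ell{32},\qquad s=(1-r^{-1/2})\,v .$$
For large $n$ we have $w\le2v\le n$ and $\eta\ge L^{-2}\ge r^{-1/4}$. In particular $\ell\ge n^{1-2\epsilon}$.

Both classes allow $\rho\le vr^{-1/2}$:

- In Look$(r)$, the adversary looks at time $s$ and at $r-1$ times that split $(v,w]$ evenly. Then $\rho\le\ell/r+2$.
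- In Delay$(r)$, we have $D\le2vr^{\epsilon-1}\le vr^{-1/2}$. So $\mathcal H_s$ is known after time $v$, and the adversary can stop with $\rho=D$.

Also $k\le vr^{-1/2}$. Since $\log(w/s)\le2\eta$, inequality (11) gives $400f(s,w)\le0.12\log r$. Therefore
$$\frac\ell{16}e^{-400f(s,w)}\ge\frac{v\,r^{-0.37}}{16}\ge2vr^{-1/2}\ge k+\rho,$$
and Lemma 9 applies. Finally, $b\le L$ gives $w/u\le64/\eta=O(2+L/\log(1+r))$. So (12) yields $b=\Omega(\beta_r)$. ∎

## Appendix C. Proof of Lemma 6

We first show that the shadow rewards are predictable, although decisiveness refers to future random variables. Let $\mathcal F_t$ be generated by the whole sequence $U$ and by the pairs $(J_s,\xi_s)$ with $s\le t$.

To compute $x(t)$, simulate the shadow run until the start of the first round $s$ with $c_s\ge t$. Each earlier round $s'$ has $c_{s'}<t$. Executing such a round, including the check whether it is decisive, uses only pairs with index at most $c_{s'}$. Hence $x(t)$ is $\mathcal F_{t-1}$-measurable, and (1) equals $\mathbb E[z_i(t)\mid\mathcal F_{t-1}]$.

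By Hoeffding–Azuma and a union bound, with probability at least $1-Kn^2\cdot n^{-5}\ge1-1/n$, all $i\ne a$ and $t_0\le u<v\le n$ satisfy
$$\sum_{u\le t<v}z_i(t)\ge\frac{S_i(v)-S_i(u)+d_i(v-u)}{K-1}-8\sqrt{vL}.\tag{13}$$

Fix $i$ and $t_0\le u<v\le\theta$. Let
$$W(t)=\sum_{u\le s<t}z_i(s),\qquad \underline W(s)=\min_{s\le t\le v}W(t).$$
Call $s\in[u,v)$ a *ladder time* if $W(t)>W(s)$ for all $t\in(s,v]$. The increment $\underline W(s+1)-\underline W(s)$ is zero unless $s$ is a ladder time, and then it is at most $z_i(s)\le3$. Since $\underline W(v)-\underline W(u)\ge W(v)$, there are at least $W(v)/3$ ladder times.

A ladder time $s$ has $z_i(s)>0$, and hence $J_s=i$. It is decisive unless $s+h>v$ or $[s,s+h)$ is not committed. The first exception concerns at most $h$ rounds. The second concerns at most $(r+1)h$ rounds for Look$(r)$. For the other classes it concerns only the last $h$ rounds of the game, because $D\ge h$ and $(\lambda-1)t_0\ge h$.

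So $[u,v)$ contains at least $W(v)/3-3n^{1/10}h$ decisive rounds with $J_s=i$. By (3),
$$\log\frac{\pi(u)}{\pi(v)}\ge\frac{(K-1)B_i(u)}{d_i\,v}\Big(W(v)-9n^{1/10}h\Big).$$
Now insert (13). Since $v\ge\sqrt n$ and $d_i\ge1/(10L)$, for large $n$ the error term satisfies
$$\frac{K\big(8\sqrt{vL}+9n^{1/10}h\big)}{d_i\,v}\le n^{-1/5}.$$
This gives (4). ∎

## Appendix D. Proof of inequality (8)

We use the notation of Case 3 in the proof of Lemma 8. Recall that $q<5L/B$ and $1/d\le10L$.

**Look$(r)$, and Delay$(r)$ with $v>D$.** Let $y=2+L/\log(1+r)$, so that $y\le2L/\log(1+r)$. Then $B\ge100L/\log y$ and $2^q\le y^{1/20}$. Apply (4) to $[w,v)$, using $g(w)>G/2-1$ and (7). Since $\log y\le y^{9/20}$, we get
$$\log\frac{\pi(w)}{\pi(v)}\ge\frac{B2^{-q}}{10}\ge\frac{10L}{y^{1/20}\log y}\ge\frac{10L}{\sqrt y}\ge7\sqrt{L\log(1+r)}.$$
The right side of (8) is at most $2\log(1+r)+O(\log L)$, which is smaller for large $n$.

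**Lag$(\lambda)$.** Here $s_0\le\max\{u_q,\lceil v/\lambda\rceil\}$. We first show that
$$\log\frac{\pi(s_0)}{\pi(v)}\ge\frac B{10}\min\{q,\gamma\}.\tag{14}$$
If $\lambda\ge2$, let $p=\min\{q,\lfloor\log_2\lambda\rfloor\}$. Then $p\ge\frac12\min\{q,\gamma\}$ and $s_0\le u_p$, so (14) follows from (6). If $\lambda<2$, then $s_0\le\lceil v/\lambda\rceil$. Since $g\ge0$, the bracket in (4) for $[s_0,v)$ is at least $1-1/\lambda-1/v-n^{-1/5}\ge\gamma/10$. This again gives (14).

Suppose that $q\le\gamma$. Then $m\le2$, and the right side of (14) is at least
$$10q\big(1+\log(1/d)\big)\ge\log(320\cdot4^q/d),\tag{15}$$
which proves (8).

Suppose that $q>\gamma$. Since $B\ge100\sqrt{L/\gamma}$, the right side of (14) is at least $10\sqrt{L\gamma}$. Also $q\le\sqrt{L\gamma}/20$, and so $m\le1+q/\gamma\le L$. The right side of (8) is therefore at most
$$\log800+3\log L+\sqrt{L\gamma}/10.$$
This is less than $10\sqrt{L\gamma}$ for large $n$, because $\sqrt{L\gamma}\ge\log L$.

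**Delay$(r)$ with $v\le D$.** The whole interval $[u_q,v)$ is committed, so $m=1$ and $s_0=u_q$. By (6),
$$\log\frac{\pi(s_0)}{\pi(v)}\ge20q\big(1+\log(1/d)\big),$$
and (8) follows from (15). ∎
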